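# Rounding fractional consecutive ones patchings column by column

Claude

*Autonomous unpublished manuscript*

**Abstract** A patching of a 0/1-matrix is a matrix with the consecutive ones property that arises by turning zeros into ones. Its column sums count open stacks or wiring tracks. We prove that for every point of the patching polytope there is one patching whose column sums are all at most an absolute constant times those of the point. The analogous statement for the numbers of changed entries is false. The proof only needs a condition on triples of columns. As a consequence, a polynomially separable class of inequalities gives the same guarantee with a factor $O(\log 2c)$ for a column of fractional sum $c$, and this is tight. We also treat systems of upper bounds with nonnegative coefficients on the column sums that include a bound $k$ on each sum. A feasible system can be satisfied within a factor $O(\sqrt{\log 2k})$ in expected polynomial time. Using local cuts, it can be satisfied within a constant factor in time $2^{O(k)}$ times a polynomial. In particular, pathwidth can be approximated within a constant factor in single-exponential time.

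**Keywords** Consecutive ones property · Open stacks · Asteroidal triples · Integrality gap · Local cuts · Pathwidth

**Mathematics Subject Classification** Primary 90C57; Secondary 90C27 · 68W25

## 1 Introduction

A 0/1-matrix has the *consecutive ones property* (is C1P) if its columns can be ordered so that the ones of every row form an interval. A *patching* of a 0/1-matrix $M$ is a C1P matrix $A\ge M$. C1P matrices can be recognized in linear time (Booth and Lueker [8]), whereas finding a cheapest patching is NP-hard.

Building on work of Oswald and Reinelt [22], Pfetsch, Rinaldi, and Ventura [23] studied the convex hull $P^+(M)$ of all patchings and its dominant $D^+(M)$. They obtained strong relaxations from Tucker matrices and local cuts. The applications behind their work, however, are not all linear problems over $P^+(M)$. They also bound or minimize the largest of the *column sums*

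$$c_j(A)=\sum_i A(i,j).$$

Such bounds cut through the polytope and create fractional vertices. Hence even a complete linear description of $P^+(M)$ yields only a relaxation, and the value of the polyhedral approach depends on how much this relaxation loses. Sampling a patching from a convex combination does not answer the question: it keeps a given column small with good probability, but not all columns together.

We show that the loss is a constant, separately in every column. There is an absolute constant $\Gamma$ such that for every $M$ and every $X\in D^+(M)$ some patching $A$ satisfies

$$c_j(A)\le \Gamma\,c_j(X)\qquad\text{for all columns } j. \tag{1}$$

Thus the column capacities that patchings can meet form a convex set up to the factor $\Gamma$. We derive (1) from a stronger theorem. In it, every column chooses a random cut, and we only ask that among any three columns one separates the other two with constant probability. This connects (1) with Tucker's characterization of C1P matrices by asteroidal triples [27], and it leads to algorithms.

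The closest earlier results concern a single objective or a pair of objectives. Janfaza and Qaempanah [20] round a tournament to a linear order without increasing the total edge length. Bansal, Katzelnick, and Schwartz [5] and Anand [1] round spreading metrics for the maximum cut size, the latter with a loss of $O(\log n)$. Dereniowski and Stański [12] showed that pathwidth and profile can be minimized simultaneously up to constant factors. We know of no earlier guarantee of the form (1).

### 1.1 Applications

All guarantees below count every one of the patching, including the ones already present in $M$. Remark 1 shows that (1) needs this.

**Open stacks** Let the columns be cutting patterns and the rows item types. Then $c_j(A)$ is the number of stacks that are open while pattern $j$ is cut [23]. By (1), the least possible maximum number of open stacks is within a constant factor of its relaxation over $P^+(M)$. This remains true when every pattern has its own limit.

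**Gate matrix layout** De Giovanni et al. [11] minimize the wire length subject to a limit of $k$ tracks. Measure the length by $\sum_j c_j(A)$. For a feasible instance we obtain, in expected polynomial time, a layout whose length and number of tracks exceed the optimum and the limit by a factor $O(\sqrt{\log 2k})$. Both factors become constant if the row-column incidence graph excludes a fixed minor, or if we allow a factor $2^{O(k)}$ in the running time.

**Graph layout** Let $M$ have one row per vertex and one column per edge of a graph without isolated vertices. The least maximum column sum is then the pathwidth plus one. For the transposed matrix, the maximum and the total of the column sums give cutwidth and linear arrangement cost up to a factor of two.

We obtain a constant-factor approximation of pathwidth and cutwidth in time $2^{O(k)}n^{O(1)}$, where $k$ is the width. Such algorithms are known for treewidth (see [6]), while pathwidth can be computed exactly in time $2^{O(k^2)}n$ [17]. In expected polynomial time our results specialize to the factor $O(\sqrt{\log 2k})$ known for treewidth [15], and to constant factors on minor-free graphs. For comparison, see [1,18] for pathwidth and [24] for planar linear arrangement. A constant factor in polynomial time on all graphs is not to be expected [7,28].

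### 1.2 Outline of the paper

Section 2 fixes the notation and quotes two known theorems. In Sect. 3 we prove the rounding theorem. Section 4 introduces the asteroidal inequalities and determines their strength. Section 5 contains the algorithms, and Sect. 6 closes with open questions.

## 2 Basic definitions and results

Let $M\in\{0,1\}^{m\times n}$ and $V=[n]=\{1,\dots,n\}$. We identify row $i$ with the set $R_i=\{j\in V: M(i,j)=1\}$, counting equal rows separately. Zero rows play no role, so we assume that there are none. As in [23], $P^+(M)$ is the convex hull of the patchings and $D^+(M)=P^+(M)+\mathbb R_+^{m\times n}$. Logarithms are binary.

Every order of $V$ yields a patching by filling each row between its first and last one. Every patching dominates one of this kind.

A *chain* between two columns is a sequence of distinct rows in which consecutive rows intersect, the first row contains one of the columns, and the last row contains the other. Chains define the *components* of $M$. The *incidence graph* of $M$ joins row $i$ to each column in $R_i$. Three distinct columns form an *asteroidal triple* if any two of them are joined by a chain whose rows avoid the third.

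**Theorem 1** (Tucker [27]) *A matrix is C1P if and only if it has no asteroidal triple.*

A set $Y\subseteq V$ *separates* two columns if it contains exactly one of them. It *splits* a row if the row meets both $Y$ and $V\setminus Y$. Let $\delta(Y)$ be the set of rows split by $Y$, and $d(Y)=|\delta(Y)|$. The function $d$ is symmetric and submodular. Each of $d(Y\cap Q)$, $d(Y\cup Q)$ and $d(Y\setminus Q)$ is at most $d(Y)+d(Q)$. Counting row by row also gives

$$d(Y\cap Q)+d(Y\setminus Q)\le d(Y)+2d(Q). \tag{2}$$

A *weighted cut function* $d'$ gives every row a weight of at least one and maps $Y$ to the weight of $\delta(Y)$. It is also symmetric and submodular, and $d'\ge d$.

**Lemma 1** *Let $T$ be a random subset of $V$, let $f(v)=\Pr[v\in T]$, and let $0\le\alpha<\beta\le1$. For every weighted cut function $d'$ there is $\theta\in(\alpha,\beta]$ with $d'(\{v:f(v)\ge\theta\})\le \mathbb E\,d'(T)/(\beta-\alpha)$.*

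*Proof* The level set splits a row $R$ exactly if $\min_R f<\theta\le\max_R f$. The length of this interval is at most the probability that $T$ splits $R$. Now average over $\theta$. □

The next theorem is used only in Sects. 4 and 5. A pseudometric $b$ is of *negative type* if $\sqrt b$ embeds isometrically into a Euclidean space. Parts (1) and (2) are taken from Arora, Lee, and Naor [3, Theorem 3.1 and Sect. 3.1], and Part (2) rests on [4]. Part (3) combines [3, Fact 3.4] with the decompositions of [21,14].

**Theorem 2** *There are absolute constants $\kappa,q_0>0$ with the following property. Every metric space $(J,b)$ with $2\le|J|<\infty$ has a random subset $U$ such that*

$$\Pr\big[u\in U\ \text{and}\ b(v,U)\ge 1/(\kappa\zeta)\big]\ge q_0\qquad\text{whenever } b(u,v)\ge 1/6 .$$

*Here one can take*

(1) *$\zeta=\log|J|$ in general;*

(2) *$\zeta=\sqrt{\log|J|}$ if $b$ is of negative type;*

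(3) *$\zeta=h^2$ if $b$ is given by shortest paths in a graph without a $K_h$-minor.*

*In each case $U$ can be sampled in randomized polynomial time.*

## 3 Rounding points of the patching polytope

### 3.1 Main results

Suppose that each column $j$ has a random set $S_j\subseteq V$. Let $p_j(u,v)$ be the probability that $S_j$ separates $u$ and $v$. We call $(S_j)_{j\in V}$ an *$\varepsilon$-cut system* if

$$p_j(u,v)+p_u(j,v)+p_v(j,u)\ge\varepsilon\qquad\text{for all distinct } j,u,v\in V. \tag{3}$$

Put $x_j(i)=1$ if $j\in R_i$, and $x_j(i)=\Pr[i\in\delta(S_j)]$ otherwise. The *weight* of column $j$ is

$$w_j=\sum_i x_j(i)\le c_j(M)+\mathbb E\,d(S_j).$$

**Theorem 3** *For every $\varepsilon\in(0,1]$ there is a constant $\Gamma_\varepsilon$ such that every matrix with an $\varepsilon$-cut system has a patching $A$ with $c_j(A)\le\Gamma_\varepsilon w_j$ for all $j$. If $\varepsilon$ is fixed and the distributions are listed explicitly with rational probabilities, $A$ can be found in polynomial time.*

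The proof takes up Sects. 3.2–3.4. We first draw the polyhedral consequences, with $\Gamma=\Gamma_1$.

**Theorem 4** *For every $X\in D^+(M)$ there is a patching $A$ with $c_j(A)\le\Gamma c_j(X)$ for all $j$.*

*Proof* There is a random order of $V$ whose patching $A'$ satisfies $\mathbb E A'\le X$. Let $S_j$ be the set of predecessors of $j$. In every order, the middle column of a triple separates the other two, so (3) holds with $\varepsilon=1$. If row $i$ contains $j$ or is split by $S_j$, then $A'(i,j)=1$. Hence $w_j\le c_j(X)$, and Theorem 3 applies. □

The minimax theorem turns this into a relation between the maximum number of open stacks and the weighted patching problem.

**Corollary 1** *Let $A$ range over the patchings of $M$ and $\mu$ over the probability vectors on $V$. Then*

$$\max_\mu\min_A\sum_j\mu_jc_j(A)\ \le\ \min_A\max_j c_j(A)\ \le\ \Gamma\max_\mu\min_A\sum_j\mu_jc_j(A).$$

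*Proof* The left-hand side equals $\min\{\max_jc_j(X):X\in P^+(M)\}$. Apply Theorem 4 to a minimizer. □

*Remark 1* Theorem 4 fails if only changed entries are counted. Let $L\ge4$ be even. Take groups $I_0,\dots,I_L$ of $L-2$ rows each and one more row $a$. View columns as sets of rows. One column contains all rows. The others are $v_s=I_s\cup\bigcup_{s'\le s-2}I_{s'}$ for $0\le s\le L$, with $a$ added to $v_0$. A matrix $A\ge M$ is C1P exactly if its columns $v_s$ can be divided into two nested families, one on each side of the full column.

For $s\in[L-2]$, put $v_s$ and $v_{s+1}$ on the same side and all other consecutive pairs on opposite sides. Add $I_s$ to $v_{s+1}$, and add $a$ to all columns on the side of $v_0$. This is a patching that leaves $v_L$ unchanged. The average $X$ of these patchings has $c_j(X-M)\le2$ for all $j$, with value zero for $v_L$.

Now consider any patching that leaves $v_L$ unchanged. If some $v_s$ and $v_{s+1}$ share a side, one of them receives a whole group. Otherwise $v_0$ and $v_L$ share a side, and $v_0$ receives $I_L$ because $a\notin v_L$. Hence a guarantee $c_j(A-M)\le\gamma\,c_j(X-M)$ for all $j$ requires $\gamma\ge(L-2)/2=(n-4)/2$.

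### 3.2 Reduction to a single scale

Fix an $\varepsilon$-cut system, where we may take $\varepsilon$ rational, and put

$$\eta=\frac{\varepsilon}{12},\quad K=3+\frac8\eta,\quad \Lambda=6K,\quad \lambda=10\Lambda^2,\quad N=1+4K^2\Lambda^4,\quad \omega=(6+2N)K .$$

For $j\in V$ and $Y\subseteq V$ define the *release*

$$\rho_j(Y)=\sum_{i:\,R_i\not\subseteq Y}x_j(i).$$

This is the weight that $j$ loses when only the rows inside $Y$ are kept. It does not decrease when $Y$ shrinks.

In an ordered partition of $V$, let $B$ be a block and $P$ the union of the earlier blocks. We put $e(B)=|\delta(P)\cup\delta(P\cup B)|$. Our aim is an ordered partition in which every column pays for $e(B)$ out of its own release. The partition is refined at the scales $t=1,2,4,\dots$, at a cost of $O(t)$ per scale. A block that cannot pay yet defers its cost to the next scale. This accounting resembles Talagrand's partitioning schemes [26]. The following notion is modeled on the tangles of Robertson and Seymour [25].

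A set $B\subseteq V$ is *$t$-cohesive* if

$$d(Q)+\lambda\rho_j(B\cap Q)+\lambda\rho_{j'}(B\setminus Q)\ge t\qquad\text{for all } Q\subseteq V,\ j\in B\cap Q,\ j'\in B\setminus Q. \tag{4}$$

Subsets of $t$-cohesive sets are $t$-cohesive. For fixed $j$ and $j'$ the left-hand side is submodular in $Q$, so a violation of (4) can be found in polynomial time [19].

Given $t>0$ and a $(t/2)$-cohesive set $B$, we use the following terms for a set $Y\subseteq V$.

- $Y$ is *light* if $\lambda\rho_j(B\cap Y)\ge t/6$ for all $j\in B\cap Y$.
- $Y$ is *good* if it is light or $B\cap Y$ is $t$-cohesive.
- An *arrangement* of $Y$ is an ordered partition $(Y_1,\dots,Y_q)$ of $Y$ into good sets, where empty parts are allowed. It has *width* $s$ if $d(Y_1\cup\dots\cup Y_a)\le s$ for all $a$.

Subsets of light sets are light, and subsets of good sets are good. Since $B$ is $(t/2)$-cohesive,

$$d(Q)\le t/6\quad\Longrightarrow\quad Q\text{ or }V\setminus Q\text{ is light}. \tag{5}$$

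Arrangements can be restricted and concatenated. An arrangement of $Y$ of width $s$ induces one of any $Y'\subseteq Y$ of width $s+d(Y')$. Arrangements of disjoint sets $Y$ and $Y'$ of widths $s$ and $s'$ combine to one of $Y\cup Y'$ of width $\max\{s,\,d(Y)+s'\}$.

**Proposition 1** *For every $(t/2)$-cohesive set $B$, one can find an arrangement of $V$ of width $\omega t$.*

Here and in the rest of Sect. 3, "one can find" means in polynomial time. We first show that the proposition suffices.

**Lemma 2** *Let $\Gamma_\varepsilon=6\lambda(4\omega+1)$. If $n\ge2$, one can find an ordered partition of $V$ into at least two nonempty blocks such that $e(B)\le\Gamma_\varepsilon\rho_j(B)$ for every block $B$ and every $j\in B$.*

*Proof* If $M$ has several components, take these as blocks; then $e(B)=0$. Otherwise we maintain an ordered partition into *active* and *finished* blocks. After stage $t$, every active block $B$ satisfies

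$$B\text{ is $t$-cohesive},\qquad e(B)\le4\omega t,\qquad \lambda\rho_j(\{j\})\ge t/3\ \text{ for all } j\in B. \tag{6}$$

Note that $\rho_j(\{j\})\ge d(\{j\})$, because $x_j(i)=1$ for the rows containing $j$. As $M$ is connected, the single active block $V$ satisfies (6) for $t=1$.

In stage $t=2,4,8,\dots$, apply Proposition 1 to each active block $B$. Replace $B$ by its nonempty intersections with the parts of the arrangement. A row split by a new prefix is either counted in $e(B)$, or it lies in $B$ and is split by the corresponding prefix of the arrangement. Hence every new block $B'$ has $e(B')\le 2\omega t+2\omega t=4\omega t$. The value of $e$ on other blocks does not change.

If $B'$ is light, it is finished. Otherwise $B'$ is $t$-cohesive, and it stays active if the last condition in (6) holds. In the remaining case some $j\in B'$ has $\lambda\rho_j(\{j\})<t/3$, and so $d(\{j\})<t/3$. The set $\{j\}$ is light by (6) for the previous stage. The set $B'\setminus\{j\}$ is light by (4) for $B'$ with $Q=\{j\}$. We replace $B'$ by these two sets, dropping an empty one, and declare them finished. This raises $e$ by less than $t$.

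Thus a block $B'$ finished in stage $t$ has $e(B')\le(4\omega+1)t$ and $\rho_j(B')\ge t/(6\lambda)$ for all $j\in B'$. This gives the required inequality. It also shows that $B'\ne V$, since $\rho_j(V)=0$. By (6), no block is active once $t>3\lambda m$. □

*Proof of Theorem 3* We construct an order by induction on $n$. If $n=1$, then $c_1(M)=w_1$. Otherwise take the partition of Lemma 2. For a block $B$, consider the matrix formed by the columns in $B$ and the rows contained in $B$. The sets $S_j\cap B$ form an $\varepsilon$-cut system for it, with weights $w_j-\rho_j(B)$. Order each block by induction and concatenate the orders.

Let $A$ be the resulting patching and $j\in B$. A row $i$ with $A(i,j)=1$ is either contained in $B$ or counted in $e(B)$. Hence

$$c_j(A)\le\Gamma_\varepsilon\big(w_j-\rho_j(B)\big)+e(B)\le\Gamma_\varepsilon w_j .$$

Lemma 2 is used fewer than $n$ times in total. □

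### 3.3 Homes and domination

It remains to prove Proposition 1, so fix $t$ and $B$. A *home* is a pair $(j,H)$ with $j\in H\subseteq V$ such that

$$H\text{ is good},\qquad d(H)\le3t,\qquad \lambda\rho_j(H)<t .$$

It *lies in* $Y$ if $H\subseteq Y$. Let $\sigma_H(S)$ be the number of rows that are split by $S$ and are not contained in $H$. Every home satisfies

$$\mathbb E\,\sigma_H(S_j)\le\rho_j(H)<t/\lambda. \tag{7}$$

**Lemma 3** *For every $Y\subseteq V$ one can find a home in $Y$ or an arrangement of $Y$ of width $2d(Y)$.*

*Proof* Start with the single part $Y$. As long as there is a part $Y'$ for which $B\cap Y'$ is not $t$-cohesive, take $Q,j,j'$ violating (4) for $B\cap Y'$ and replace $Y'$ by $Y'\cap Q$ and $Y'\setminus Q$. We have $d(Q)<t$, $\lambda\rho_j(Y'\cap Q)<t$, and $\lambda\rho_{j'}(Y'\setminus Q)<t$.

The process ends with $q$ good parts. If $q=1$, we are done. If $q\ge2$ and some part has $d\le3t$, it forms a home with the column from the step that created it. Otherwise (2) gives $3qt<d(Y)+2(q-1)t$, and so $qt<d(Y)$. A row split by a union of parts is split by $Y$ or by one of the $q-1$ sets $Q$. Therefore any order of the parts has width $d(Y)+qt\le2d(Y)$. □

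Let $Y\subseteq V$ and let $d'$ be a weighted cut function. A home $(j,H)$ in $Y$ is *cheap* for $Y$ and $d'$ if

$$\mathbb E\,\min\big\{d'((Y\setminus H)\cap S_j),\ d'((Y\setminus H)\setminus S_j)\big\}\le8t. \tag{8}$$

The next lemma is the only place where (3) is used. Its minimax step is the one familiar from tournament games [16].

**Lemma 4** *Let $d(Y)\le Kt$ and let $d'$ be a weighted cut function. One can find either a home in $Y$ that is not cheap, or a set $F\subseteq Y$ with $d'(F)\le(K-3)t$ together with an arrangement of $Y\setminus F$ of width $6Kt$.*

*Proof* We maintain a set $U$ of columns, initially empty, and a cheap home $(j,H_j)$ in $Y$ for each $j\in U$. We claim that one can find sets $F,G\subseteq Y$ such that

$$U\subseteq F\cup G,\qquad d'(F)\le(K-3)t,\qquad G\text{ has an arrangement of width }Kt. \tag{9}$$

For $U=\varnothing$ take $F=G=\varnothing$. Otherwise let $T_j$ be the random set attaining the minimum in (8), and put $a(j,v)=\Pr[v\in T_j\cup H_j]$ for $j,v\in U$. If $S_j$ separates two columns of $Y$, one of them lies in $T_j\cup H_j$. By (3), all distinct $j,u,v\in U$ therefore satisfy

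$$a(j,u)+a(j,v)+a(u,j)+a(u,v)+a(v,j)+a(v,u)\ge\varepsilon .$$

This also holds if two of the columns coincide, because $a(j,j)=1$. Drawing the three columns independently from a distribution $\mu$ on $U$ gives $\sum_{j,v}\mu_j\mu_v\,a(j,v)\ge\varepsilon/6=2\eta$. So for every $\mu$ some $j$ has $\sum_v\mu_va(j,v)\ge2\eta$. By the minimax theorem there is a distribution $\nu$ on $U$, computable by linear programming, with

$$\sum_j\nu_j\,a(j,v)\ge2\eta\qquad\text{for all } v\in U.$$

Draw $j$ from $\nu$, and put $f(v)=\Pr[v\in T_j]$ and $g(v)=\Pr[v\in H_j]$ for $v\in V$. Every $v\in U$ has $f(v)\ge\eta$ or $g(v)\ge\eta$. Lemma 1 on the interval $(0,\eta]$ gives a level set $F$ of $f$ with $d'(F)\le8t/\eta=(K-3)t$. On the interval $(\eta/2,\eta]$ it gives a level set $G$ of $g$ with $d(G)\le6t/\eta$. Both sets lie in $Y$, and they cover $U$.

To arrange $G$, we remove homes from it one at a time. Let $G'\subseteq G$ be the nonempty remainder. A row in $\delta(G'\setminus H_j)$ is in $\delta(H_j)$, or it is in $\delta(G')$ and disjoint from $H_j$. Each row of $\delta(G')$ meets the random set $H_j$ with probability at least $\eta/2$. Hence

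$$\mathbb E\,d(G'\setminus H_j)\le3t+(1-\eta/2)\,d(G').$$

If $d(G')>6t/\eta$, removing a suitable home strictly decreases $d$. Otherwise we remove any home that meets $G'$, and the new remainder has $d\le6t/\eta+3t\le Kt$. Thus all remainders have $d\le Kt$. The removed pieces are good. In reverse order they form an arrangement of $G$ whose prefixes are the remainders. This proves (9).

Apply Lemma 3 to $Y'=Y\setminus(F\cup G)$, which has $d(Y')\le3Kt$. If it returns an arrangement, of width $6Kt$, we append the induced arrangement of $G\setminus F$, of width $2Kt$. The result is an arrangement of $Y\setminus F$ of width $6Kt$. If it returns a home $(j,H)$, then $j\notin U$ by (9). We output this home if it is not cheap. Otherwise we add $j$ to $U$ and repeat, which happens at most $n$ times. □

**Lemma 5** *Let $Z\ne\varnothing$ and $d(Z)\le Kt$. One can find a partition of $Z$ into possibly empty sets $Z_0,Z_1,Z_2$ and an arrangement of $Z_0$ of width $6Kt$, such that $Z_a\ne Z$ and $d(Z_a)\le Kt$ for $a=1,2$.*

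*Proof* If $d(Z)\le(K-3)t$, apply Lemma 3. If it returns an arrangement, take $Z_0=Z$. If it returns a home $(j,H)$, take $Z_0=H$ and $Z_1=Z\setminus H$.

If $d(Z)>(K-3)t$, apply Lemma 4 with $Y=Z$ and $d'=d$. If it returns $F$, then $d(F)<d(Z)$, so $F\ne Z$. Take $Z_0=Z\setminus F$ and $Z_1=F$.

Otherwise we have a home $(j,H)$ that is not cheap. For an outcome $S$ of $S_j$, put $Z_1=(Z\setminus H)\cap S$ and $Z_2=(Z\setminus H)\setminus S$. Consider a row of $\delta(Z_1)\cup\delta(Z_2)$ that is not in $\delta(H)$ and is not counted by $\sigma_H(S)$. It avoids $H$ and lies on one side of $S$. So it belongs to $\delta(Z)$ and to only one of $\delta(Z_1)$ and $\delta(Z_2)$. Hence

$$d(Z_1)+d(Z_2)\le Kt+6t+2\sigma_H(S).$$

If one of the two terms on the left exceeded $Kt$ for every outcome, the smaller one would have expectation at most $6t+2t/\lambda\le8t$ by (7), and the home would be cheap. So some outcome has $d(Z_1),d(Z_2)\le Kt$. We use it with $Z_0=H$. □

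### 3.4 Roots and the sweep

We construct the arrangement of $V$ by growing a prefix. The starting set must be chosen so that the cuts of the columns still ahead leave almost all of its boundary on one side.

For $Z,S\subseteq V$, let $\beta_1$ and $\beta_2$ be the numbers of rows of $\delta(Z)$ contained in $S$ and in $V\setminus S$, respectively. Put $\beta_Z(S)=\min\{\beta_1,\beta_2\}$. We call $Z$ a *root* if

$$\mathbb E\,\beta_Z(S_j)\le t/\Lambda^2\qquad\text{for every column } j\text{ with }\lambda\rho_j(V\setminus Z)<t. \tag{10}$$

**Lemma 6** *If $d(Y)\le Kt$, one can find a partition of $Y$ into at most $N$ roots, each with $d\le Kt$.*

*Proof* Start with the single part $Y$. Suppose that a part $Z$ violates (10) for a column $j$. Let $\sigma$ be the number of rows that meet $Z$ and are split by $S_j$. Then $\mathbb E\sigma\le\rho_j(V\setminus Z)<t/(10\Lambda^2)$. Hence some outcome $S$ satisfies

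$$\min\{\beta_1,\beta_2\}>5\sigma+t/(2\Lambda^2).$$

Replace $Z$ by $Z_1=Z\cap S$ and $Z_2=Z\setminus S$. We have $d(Z_a)\le\beta_a+\sigma\le\beta_1+\beta_2\le d(Z)$ for $a=1,2$. Moreover,

$$d(Z_1)^2+d(Z_2)^2-d(Z)^2\le2\sigma(\beta_1+\beta_2)+2\sigma^2-2\beta_1\beta_2\le-\beta_1\beta_2\le-\frac{t^2}{4\Lambda^4}.$$

The sum of $d^2$ over all parts is at most $K^2t^2$ initially. So there are at most $4K^2\Lambda^4$ steps. □

**Lemma 7** *If $V$ is not light, one can find a root $Z$ that is not light and has $d(Z)\le Kt$, together with an arrangement of $Z$ of width $\omega t$.*

*Proof* Start with $Z=V$, which is a root because $\delta(V)=\varnothing$. Apply Lemma 5 to $Z$ and then Lemma 6 to $Z_1$ and $Z_2$. If one of the resulting roots is not light, continue with it in place of $Z$. It is a proper subset of $Z$, so this happens fewer than $n$ times. Otherwise append these at most $2N$ light sets to the arrangement of $Z_0$. The width is at most $6Kt+2NKt=\omega t$. □

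*Proof of Proposition 1* If $V$ is light, it is an arrangement by itself. Otherwise let $Z$ be given by Lemma 7. For $P\subseteq V$, let $d_P$ be the weighted cut function in which the rows meeting $P$ have weight $\Lambda$ and all other rows have weight one.

We maintain a set $P\supseteq Z$ with $d(P)\le Kt$, an arrangement of $P$ of width $\omega t$, and the invariant

$$d(Q\cup P)\le d_P(Q)\qquad\text{for all } Q\supseteq Z. \tag{11}$$

All of this holds for $P=Z$. Put $Y=V\setminus P$.

*Step 1: every home $(j,H)$ in $Y$ is cheap for $Y$ and $d_P$.* Fix an outcome $S$ of $S_j$. Let $T\in\{S,V\setminus S\}$ be a side that contains exactly $\beta_Z(S)$ rows of $\delta(Z)$. Applied to $Q=V\setminus(T\setminus Z)$, the invariant reads

$$d(T\setminus P)\le d_P(T\setminus Z).$$

A row disjoint from $P$ contributes equally to both sides. After cancelling these rows, the left-hand side is the number $\tau$ of rows that meet both $P$ and $T\setminus P$. A row of $\delta(T\setminus Z)$ that meets $P$ is not contained in $H$. So it is either counted by $\sigma_H(S)$, or it lies in $T$ and belongs to $\delta(Z)$. Therefore

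$$\tau\le\Lambda\big(\sigma_H(S)+\beta_Z(S)\big).$$

Now consider a row split by $(Y\setminus H)\cap T$. If it meets $P$, it is counted by $\tau$. If not, it is in $\delta(H)$ or is counted by $\sigma_H(S)$. Thus

$$d_P\big((Y\setminus H)\cap T\big)\le\Lambda^2\big(\sigma_H(S)+\beta_Z(S)\big)+3t+\sigma_H(S).$$

Since $H\subseteq V\setminus Z$, we have $\lambda\rho_j(V\setminus Z)\le\lambda\rho_j(H)<t$, so (10) applies to $j$. Together with (7), it bounds the expectation by $t/10+t+3t+t/\lambda\le8t$.

*Step 2: a minimum cut.* By Step 1, Lemma 4 with $d'=d_P$ yields $F\subseteq Y$ with $d_P(F)\le Kt$ and an arrangement of $Y\setminus F$ of width $6Kt$. Let $Q^\star$ minimize $d_P(Q)$ subject to $Z\subseteq Q\subseteq V\setminus F$. Then $d_P(Q^\star)\le d_P(F)\le Kt$.

Suppose that $Q^\star\subseteq P$. Then every row of $\delta(Q^\star)$ has weight $\Lambda$, so $d(Q^\star)\le Kt/\Lambda=t/6$. The set $Q^\star$ is not light, because it contains $Z$. By (5) its complement is light, and hence so is $Y$. Appending $Y$ to the arrangement of $P$ completes the construction.

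*Step 3: advancing.* Otherwise $P'=P\cup Q^\star$ is strictly larger than $P$, and $d(P')\le Kt$ by (11). The set $P'\setminus P$ lies in $Y\setminus F$ and has $d\le2Kt$, so it inherits an arrangement of width $8Kt$. Appending it gives an arrangement of $P'$ of width $\max\{\omega t,9Kt\}=\omega t$.

To verify (11) for $P'$, let $Q\supseteq Z$. The set $Q\cap Q^\star$ is feasible in the minimization that defines $Q^\star$. By (11) for $P$, submodularity, and minimality,

$$d(Q\cup P')\le d_P(Q\cup Q^\star)\le d_P(Q)+d_P(Q^\star)-d_P(Q\cap Q^\star)\le d_P(Q)\le d_{P'}(Q).$$

We continue with $P'$ in place of $P$. There are at most $n$ iterations. □

This completes the proof of Theorem 3.

## 4 Asteroidal inequalities and their separation

From now on we assume that $M$ has no zero column; such columns can be placed last. Thus $c_j(X)\ge1$ whenever $X\ge M$.

### 4.1 The inequalities

Let $j_1,j_2,j_3$ be distinct columns. For $a=1,2,3$, let $\Pi_a$ be a chain between the two columns other than $j_a$. The corresponding *asteroidal inequality* is

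$$\sum_{a=1}^3\ \sum_{i\in\Pi_a}X(i,j_a)\ge1. \tag{12}$$

In [23], asteroidal triples serve to locate Tucker minors, and the facet in Remark 4 of that paper is an instance of (12). Here all three chains are arbitrary. By Theorem 1, $X=M$ satisfies all these inequalities exactly if $M$ is C1P.

**Proposition 2** *The inequalities (12) are valid for $D^+(M)$ and can be separated in polynomial time.*

*Proof* In any order, some $j_a$ lies between the other two columns. Some row of $\Pi_a$ then contains $j_a$ or has columns on both sides of it, so the patching has a one there. For the separation, let $b_j(u,v)$ be the least value of $\sum_{i\in\Pi}X(i,j)$ over all chains $\Pi$ between distinct columns $u$ and $v$. This is the distance in the incidence graph when the edges at row $i$ have length $X(i,j)/2$. All inequalities (12) hold if and only if

$$b_j(u,v)+b_u(j,v)+b_v(j,u)\ge1\qquad\text{for all distinct } j,u,v. \tag{13}$$

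□

The distances in this proof also satisfy

$$b_j(u,v)\le X(i,j)\qquad\text{for all } i,j\text{ and all } u,v\in R_i. \tag{14}$$

They play the role of the betweenness variables of Caprara et al. [9].

### 4.2 From distances to cuts

Fix a pseudometric $b$ on $V$ and numbers $y_i\ge\max_{u,v\in R_i}b(u,v)$ with sum $w\ge1$. Call a pair $u,v$ *far* if $b(u,v)\ge1/3$.

**Lemma 8** *For $0<r\le1/12$ one can compute in polynomial time a set $J\subseteq V$ with $|J|\le3w/r$ and the following property. Suppose a random set $S'$ separates, with probability at least $q\le1/2$, each far pair whose two columns are within distance $r$ of $J$. Then it can be turned into a random set $S$ that separates each far pair with probability at least $q$ and has $\mathbb E\,d(S)\le\mathbb E\,d(S')+6w/r$.*

*Proof* Discard the at most $6w/r$ rows with $y_i>r/6$, and consider the components formed by the remaining rows. Let $W$ be the union of the components that contain a far pair. Let $J$ be a maximal subset of $W$ with pairwise distances greater than $r$. Every column of $W$ is within distance $r$ of $J$.

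The component of each $v\in J$ contains a column at distance at least $1/6$ from $v$. Follow a chain from $v$ towards it, up to the first row that contains a column at distance at least $r/3$ from $v$. The values $y_i$ of these rows sum to at least $r/3$, and all their columns are within distance $r/2$ of $v$. Different elements of $J$ therefore use different rows, which gives $|J|\le3w/r$.

Toss pairwise independent fair coins, one per component and independent of $S'$. Obtain $S$ by complementing $S'$ on the components whose coin shows heads. Pairs in different components are separated with probability $1/2$. For pairs and rows within a component nothing changes. □

**Lemma 9** *There is an absolute constant $q>0$ and a random set $S$ that separates each far pair with probability at least $q$ and has $\mathbb E\,d(S)=O(\xi w)$. Here $\xi=\log2w$ in general, $\xi=\sqrt{\log2w}$ if $b$ is of negative type, and $\xi=h^2$ if $b$ is given by shortest paths in a graph without a $K_h$-minor. An explicit distribution of this kind can be found in expected polynomial time.*

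*Proof* Apply Lemma 8 with $r=\gamma/\xi$ for a small absolute constant $\gamma$. If $|J|\le1$, take $S'=\varnothing$. Otherwise let $U\subseteq J$ be given by Theorem 2. Since $|J|\le3w\xi/\gamma$, a sufficiently small $\gamma$ ensures $r\le1/12$ and $4r\le1/(\kappa\zeta)$ in all three cases.

Choose $\theta$ uniformly in $[r,2r]$ and let $S'=\{v:b(v,U)\le\theta\}$. Row $i$ is split with probability at most $y_i/r$. Let $u,v$ be a far pair, and let $u',v'\in J$ be within distance $r$ of $u$ and $v$. Then $b(u',v')\ge1/6$. With probability at least $q_0$ we have $u'\in U$ and $b(v',U)\ge4r$, and then $u\in S'$ and $v\notin S'$. Lemma 8 now yields a set $S$ with $\mathbb E\,d(S)\le7w/r$.

For an explicit distribution, take the uniform distribution on $O(\log n)$ independent samples. By the inequalities of Markov and Hoeffding, with probability at least $1/4$ it meets all the bounds up to a factor of two. This can be checked, and we repeat until it holds. □

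### 4.3 Strength of the inequalities

**Theorem 5** *Let $X\ge M$ satisfy all asteroidal inequalities. In each of the following cases there is a patching $A$ such that, for all $j$,*

(1) *$c_j(A)=O(c_j(X))$, if $X$ is a 0/1-matrix;*

(2) *$c_j(A)=O\big(c_j(X)\log 2c_j(X)\big)$ in general;*

(3) *$c_j(A)=O(h^2c_j(X))$, if the incidence graph of $M$ has no $K_h$-minor.*

*The constants are absolute. For rational $X$, the patching can be found in expected polynomial time.*

*Proof* We treat the components of $M$ separately, so assume that $M$ is connected.

For Part (1), consider the components formed by the rows with $X(i,j)=0$. Let $S_j$ contain each of them with probability $1/2$, pairwise independently. By (12), in every triple there is a column $j$ for which the other two lie in different components. So we have a $\frac12$-cut system with $w_j\le c_j(X)$, and Theorem 3 applies.

For Parts (2) and (3), apply Lemma 9 to each distance $b_j$ from Proposition 2, with $y_i=X(i,j)$. By (13), every triple has a column $j$ for which the other two form a far pair with respect to $b_j$. The resulting sets thus form a $q$-cut system with $w_j\le c_j(M)+O(\xi\,c_j(X))$. Apply Theorem 3 again. □

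Part (1) can be read as a quantitative form of Theorem 1. Marking entries that meet all asteroidal triples of $M$ is as good, up to a constant factor in every column sum, as making the matrix C1P. For trees, the analogous role of three branches is classical [13].

*Remark 2* The logarithm in Part (2) is necessary. Let the rows and columns of $M$ be the edges and vertices of a cubic expander. In every patching the middle column has sum $\Omega(n)$. Put $r=\lfloor\frac12\log n\rfloor$. Let $X(i,j)=1$ if edge $i$ has an endpoint within distance $r$ of $j$, and $X(i,j)=1/r$ otherwise. Then $c_j(X)=O(n/\log n)$.

To check (12), suppose first that $j_1$ and $j_2$ are within distance $r$. Then $\Pi_1$ contains an edge at $j_2$, which contributes one. Otherwise $\Pi_3$ has more than $r$ edges.

## 5 Algorithmic aspects

Write $c(A)$ for the vector of column sums. A *capacity system* is a rational system $Dc\le g$ with $D\ge0$ and $g>0$ that includes the bounds $c_j\le k$ for all $j$, where $k$ is a positive integer. It may contain individual limits for the columns and any number of budgets on weighted sums.

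An algorithm *solves the system within a factor $\alpha$* if it returns a patching $A$ with $Dc(A)\le\alpha g$ or correctly reports that no patching satisfies $Dc(A)\le g$. The results of Sect. 1.1 follow by trying increasing values of $k$ or of a bound on $\sum_jc_j$.

We use the following relaxation. Its variables are a matrix $X\ge M$ and pseudometrics $b_j$ on $V$, one for each column. Its constraints are (13), (14), and $Dc(X)\le g$. A feasible patching with its order gives a solution: let $b_j(u,v)=1$ if the set of predecessors of $j$ separates $u$ and $v$, and $b_j(u,v)=0$ otherwise.

### 5.1 Polynomial time

**Theorem 6** *In expected polynomial time, a capacity system can be solved within a factor $O(\sqrt{\log2k})$. If the incidence graph of $M$ has no $K_h$-minor, it can also be solved within a factor $O(h^2)$.*

*Proof* The pseudometrics arising from an order are of negative type, so we add this semidefinite constraint to the relaxation. We replace $g$ by $\tau g$, bound the entries of $X$ and $b$ by $3$, and minimize $\tau$. This program has a strictly feasible point: take all distances equal to $1$, all entries of $X$ equal to $2$, and $\tau$ large. Hence a feasible point whose value is within $1$ of the optimum can be computed in polynomial time [19].

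If its value exceeds $2$, no feasible patching exists. Otherwise $c_j(X)\le2k$ for all $j$. As in the proof of Theorem 5, Lemma 9 and Theorem 3 give a patching with

$$c_j(A)=O\big(c_j(X)\sqrt{\log2c_j(X)}\big)\qquad\text{for all } j.$$

Since $D\ge0$, the first claim follows.

For the second claim, use Proposition 2 and the ellipsoid method to look for $X\ge M$ satisfying (12) and $Dc(X)\le g$. If there is none, no feasible patching exists. Otherwise apply Theorem 5(3). □

### 5.2 Local cuts

Local cuts [2,23] are obtained by solving an exact separation problem for a small part of an instance. Lemma 8 tells us which columns to select, and it shows that $O(k)$ of them suffice. Unlike in [23], the other columns are kept in the separation problem. We either round the current point or cut it off, a scheme that goes back to Carr et al. [10].

**Theorem 7** *A capacity system can be solved within an absolute constant factor by a deterministic algorithm whose running time is $2^{O(k)}$ times a polynomial in the input size.*

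*Proof* For a column $j$ and $J\subseteq V$, say that $(X,b)$ *passes the test $(j,J)$* if there is a random set $S'$ with $\mathbb E\,d(S')\le c_j(X)$ that separates each $u\in J$ from each $v\in V$ with probability exactly $b_j(u,v)$. A solution arising from a patching passes every test.

The test is equivalent to the feasibility of the following linear system, in which $T$ ranges over the subsets of $J$:

$$
\begin{aligned}
&\textstyle\sum_T\pi_T=1,\qquad 0\le s_{T,v}\le\pi_T &&(v\in V),\\
&s_{T,u}=\pi_T\ \ (u\in T),\qquad s_{T,u}=0\ \ (u\in J\setminus T),\\
&z_{T,i}\ge s_{T,u}-s_{T,v} &&(i\in[m],\ u,v\in R_i),\\
&\textstyle\sum_{T,i}z_{T,i}\le c_j(X),\\
&\textstyle b_j(u,v)=\sum_{T\ni u}(\pi_T-s_{T,v})+\sum_{T\not\ni u}s_{T,v} &&(u\in J,\ v\in V).
\end{aligned}
$$

Given $S'$, let $\pi_T$ be the probability of the event $S'\cap J=T$. Let $s_{T,v}$ and $z_{T,i}$ be the probabilities that, in addition, $v\in S'$ or row $i$ is split. Conversely, given a solution, choose $T$ with probability $\pi_T$ and $\theta$ uniformly in $(0,\pi_T]$, and put $S'=\{v:s_{T,v}\ge\theta\}$.

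Let $\mathcal K$ be the set of solutions of the relaxation that have all entries in $[0,1]$ and pass all tests with $|J|\le36k$. Each test describes the projection of a system of size $2^{O(k)}$ times a polynomial. So $\mathcal K$ is a polytope defined by inequalities whose encoding length obeys a bound of the same form.

Run the ellipsoid method [19] to decide whether $\mathcal K$ is empty. At a query point $(X,b)$, first check the constraints of the relaxation and the bounds, and return a violated one if there is any. Then, for each $j$, compute the set $J$ of Lemma 8 for $b_j$, $y_i=X(i,j)$ and $r=1/12$. It has at most $36c_j(X)\le36k$ elements. If the test $(j,J)$ fails, linear programming duality gives an inequality that is valid for $\mathcal K$ and violated by $(X,b)$, and we return it.

If every query point is cut off in this way, the method reports that $\mathcal K$ is empty, and no feasible patching exists. Otherwise we stop at a point that passes its $n$ tests. Both outcomes occur within the stated time.

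In the second case, fix $j$ and let $S'$ be given by its test. Let $u,v$ be a far pair for $b_j$, and let $u'\in J$ be within distance $r$ of $u$. Then $S'$ separates $u$ and $v$ with probability at least

$$b_j(u',v)-b_j(u',u)\ge\tfrac13-2r=\tfrac16 .$$

Lemma 8 turns $S'$ into a random set $S_j$ with $\mathbb E\,d(S_j)\le73c_j(X)$. Pairwise independent coins need only $O(n)$ sample points, so $S_j$ has $2^{O(k)}n^2$ outcomes. By (13) these sets form a $\frac16$-cut system with $w_j\le74c_j(X)$. Theorem 3 gives a patching with $c(A)\le74\,\Gamma_{1/6}\,c(X)$, and so $Dc(A)\le74\,\Gamma_{1/6}\,g$. □

**Corollary 2** *Pathwidth and cutwidth can be approximated within an absolute constant factor in deterministic time $2^{O(k)}n^{O(1)}$, where $k$ is the respective width of the $n$-vertex input graph.*

*Proof* Apply Theorem 7 to the matrices of Sect. 1.1 with the uniform bounds $1,2,3,\dots$ on the column sums, until a patching is returned. □

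## 6 Conclusions

The patching polytope determines, up to a constant factor in every column, which column capacities can be met by a patching. A condition on triples of columns is enough for this. It can be enforced with a logarithmic loss by shortest path computations, and with a constant loss by local cuts on $O(k)$ columns.

The constants in our proof are very large, and we make no claim about the practical performance of the rounding procedure. It would be interesting to know the best value of $\Gamma$. The asteroidal inequalities are easy to separate and could be tested in a branch-and-cut code. Finally, Remark 1 rules out a column-by-column guarantee for the changed entries, but it leaves open how well their maximum number per column can be approximated.
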